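\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Approximations in exchangeable transportation]{Exchangeable optimal transportation and convergence of finite-dimensional approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kolesnikov and Zaev obtained a solution of the exchangeable Monge problem on $\R^\infty$ as a limit of the $n$-dimensional optimal mappings $T_n$, assuming that their Lipschitz constants are bounded. We replace this assumption by a necessary and sufficient condition. Suppose that the marginals have moments of some order greater than four and that the coordinates of the source are almost surely distinct. Then the $T_n$ converge, or merely have a convergent subsequence, if and only if the exchangeable Kantorovich problem has only one solution and this solution is induced by a mapping. Lipschitz constants of order $o(\sqrt n)$ suffice for this, and those of order $O(\sqrt n)$ do not. If the de Finetti components have connected supports, the optimal plans converge even when the mappings do not. We identify their limit and the second term in the asymptotics of the cost. The moment threshold four cannot be lowered.
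\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on $\R^\infty$ which are exchangeable, that is, preserved by the group $\mathcal S_\infty$ of finite permutations of the coordinates. We always suppose that
\begin{equation}\label{second}
\int x_1^2\,d\mu+\int y_1^2\,d\nu<\infty .
\end{equation}
A plan is a measure on $\R^\infty\times\R^\infty$ with marginals $\mu$ and $\nu$. It is exchangeable if it is preserved by the diagonal action of $\mathcal S_\infty$, and it is induced by a Borel mapping $T$ if it is concentrated on the graph of $T$.

For a probability measure $m$ on $\R$ we put $\|m\|_p=(\int|s|^p\,dm)^{1/p}$. The space $\mathcal P_p$ of measures with $\|m\|_p<\infty$ carries the Kantorovich distance $W_p$. The de Finetti decompositions of the marginals are written as
$$
\mu=\int m^\infty\,\sigma_\mu(dm),\qquad \nu=\int l^\infty\,\sigma_\nu(dl),
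$$
and $m$, $l$ are called the components of $\mu$, $\nu$. The following two problems were studied by Kolesnikov and Zaev in \cite{KZ} (see also \cite{KZ2}).

\begin{problem}\label{kant}{\bf Exchangeable Kantorovich problem.}
Minimize $\int(x_1-y_1)^2\,d\pi$ over all exchangeable plans $\pi$. The minimal value is denoted by $\mathcal K$.
\end{problem}

\begin{problem}\label{monge}{\bf Exchangeable Monge problem.}
Find a mapping $T$ which commutes with $\mathcal S_\infty$ and induces a solution of Problem \ref{kant}.
\end{problem}

A mapping which induces an exchangeable plan commutes with the countable group $\mathcal S_\infty$ outside an invariant null set, where it can be redefined as zero. So commutation never has to be checked separately.

Let $\mu_n,\nu_n$ be the laws of the first $n$ coordinates. Let $\pi_n$ be any optimal coupling of $\mu_n$ and $\nu_n$ for the cost $|x-y|^2$ which is invariant under simultaneous permutations of $x$ and $y$. If $\pi_n$ is induced by a mapping, as it is when $\mu_n$ has a density, we denote this mapping by $T_n=(T_{n,1},\dots,T_{n,n})$. Convergence of plans means weak convergence of all finite-dimensional projections. The main theorem of \cite{KZ} (Theorem 3.2 there) says that if the $T_n$ are Lipschitz with a constant independent of $n$, then Problem \ref{monge} has a solution, obtained as a limit of the $T_n$. Our aim is to decide exactly when this approximation works, and what it produces when it does not.

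It is known from \cite{KZ}, \cite{Zaev} that Problem \ref{kant} is equivalent to the transportation of $\sigma_\mu$ onto $\sigma_\nu$ with the cost $W_2^2$. For sufficiently diffuse $\sigma_\mu$ the latter problem has a unique solution, and this solution is induced by a mapping. In \cite{KZ} this is deduced from \cite{CM}. Results of this kind over more general state spaces are due to Emami and Pass \cite{EP}, Pinzi and Savar\'e \cite{PS}, Beiglb\"ock, Pammer and Schrott \cite{BPS}, and Pinzi \cite{Pinzi}. By compactness they give further sufficient conditions for the convergence of $T_n$, but they give no necessary ones and do not apply when there are several optimal plans. The first-order relation $W_2^2(\mu_n,\nu_n)/n\to\mathcal K$ is familiar in mean-field theory (see \cite{HM}, \cite{CDP}). The results below rest on the next order.

In Section 2 we express the $n$-dimensional problem through empirical processes and prove that
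$$
0\le n\mathcal K-W_2^2(\mu_n,\nu_n)\le c\sqrt n .
$$
This needs a moment assumption, which holds if
\begin{equation}\label{pr}
\int|x_1|^p\,d\mu+\int|y_1|^r\,d\nu<\infty,\qquad \frac1p+\frac1r<\frac12 .
\end{equation}
The assumption is in force in the next two paragraphs.

In Section 3 we first show that the uniform Lipschitz bound of \cite{KZ} can be relaxed to $\|T_n\|_{\rm Lip}=o(\sqrt n)$, which is sharp even for Gaussian measures. Then we prove the main result, Theorem \ref{main}, which requires no regularity of $T_n$. If $\mu(x_1=x_2)=0$, there are only two possibilities. Either Problem \ref{kant} has a unique solution, this solution is induced by a mapping $T$, and $T_n\to T$ coordinatewise in $L^2(\mu)$; or no subsequence of $T_n$ converges even in measure. In particular, solvability of Problem \ref{monge} is not enough for convergence.

In Section 4 we suppose in addition that the components of one of the marginals have connected supports. We prove that the whole sequence $\pi_n$ then converges, however many solutions Problem \ref{kant} has, and that
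$$
W_2^2(\mu_n,\nu_n)=n\mathcal K-2\Gamma\sqrt n+o(\sqrt n).
$$
Both the limit and the constant $\Gamma$ are given by a variational problem for two Brownian bridges. For log-concave components no moments beyond (\ref{second}) are needed. We end by showing that both the criterion and the convergence of plans fail if $1/p+1/r>1/2$. The borderline case $1/p+1/r=1/2$ is left open.

\section{Reduction to empirical processes}

Let $F_m$ be the distribution function of $m$ and $q_m(u)=\inf\{s\colon F_m(s)\ge u\}$ its quantile function. The Stieltjes measure $dq_m$ on $(0,1)$ is the image under $F_m$ of Lebesgue measure on $\{0<F_m<1\}$. If $m$ has no atoms, then $q_m$ is strictly increasing and $dq_m$ has full support. The monotone coupling $\rho_{m,l}$ is the law of $(q_m(U),q_l(U))$, where $U$ is uniform on $(0,1)$. For $m,l\in\mathcal P_2$ it is the only coupling $\rho$ which maximizes $\int st\,d\rho(s,t)$, and the maximum is
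$$
C(m,l)=\int_0^1q_mq_l\,du .
$$
A coupling $\delta$ of $\sigma_\mu$ and $\sigma_\nu$ is called optimal if it maximizes $\int C\,d\delta$. We denote this maximum by $C_*$.

\begin{theorem}[\cite{KZ}, \cite{Zaev}]\label{decomp}
The solutions of Problem \ref{kant} are exactly the plans
$$
\pi^\delta=\int\rho_{m,l}^\infty\,\delta(dm,dl)
$$
with optimal $\delta$.
\end{theorem}

Under $\pi^\delta$ the components $m$ and $l$ are the limits of the empirical measures of $x$ and $y$, so $\pi^\delta$ determines $\delta$. If $\pi^\delta$ is induced by a mapping, then $l$ is a function of $x$. Since $l$ and $x$ are independent given $m$, it follows that $\delta$ is induced by a mapping $l=S(m)$. The converse is true when the components of $\mu$ have no atoms, because then $y_i=q_{S(m)}(F_m(x_i))$.

Put
$$
\Delta_n=\int x_1y_1\,d\pi_n-C_*,\qquad\text{so that}\qquad W_2^2(\mu_n,\nu_n)=n\mathcal K-2n\Delta_n .
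$$
We have $\Delta_n\ge0$, since a solution of Problem \ref{kant} projects to a coupling of $\mu_n$ and $\nu_n$.

Let $m$ have law $\sigma_\mu$, and let $U=(U_1,\dots,U_n)$ be uniform on $(0,1)^n$ and independent of $m$. The vector $X$ with coordinates $X_i=q_m(U_i)$ has law $\mu_n$. Its empirical measure $\hat m$ has the distribution function $F_m+n^{-1/2}\beta_n\circ F_m$, where
$$
\beta_n(u)=n^{-1/2}\sum_{i=1}^n\bigl(1_{\{U_i\le u\}}-u\bigr).
$$
Denote the law of $\beta_n$ by $Q_n$. Define $l$, $Y$, $\hat l$, $\beta_n'$ in the same way for $\nu$. By the gluing lemma both families can be placed on one probability space so that $(X,Y)$ has law $\pi_n$. We call this the lifting of $\pi_n$. We write $\Lambda_n$ for the law of $(m,\beta_n,l,\beta_n')$ in the lifting and $\delta_n$ for the law of $(m,l)$. Note that $\beta_n$ is independent of $m$, but in general not of $l$. The sequence $\delta_n$ is tight, since its marginals are fixed.

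The next lemma collects standard facts (compare \cite{HM}, \cite{CDP}, \cite{KZ}).

\begin{lemma}\label{lift}
{\rm (i)} Almost surely $(X_i-X_j)(Y_i-Y_j)\ge0$ for all $i,j$. The measure $\Lambda_n$ maximizes $\E\,C(\hat m,\hat l)$ among all couplings of $\sigma_\mu\otimes Q_n$ and $\sigma_\nu\otimes Q_n$, and the maximum is $C_*+\Delta_n$.

{\rm (ii)} $\Delta_n\to0$. If $\delta_n\to\delta$ along a subsequence, then $\delta$ is optimal and $\pi_n\to\pi^\delta$ along this subsequence.
\end{lemma}

\begin{proof}
(i) The support of $\pi_n$ is monotone and is invariant under the transposition of $i$ and $j$. Comparing a point with its image gives the first claim. Hence the empirical measure of the pairs $(X_i,Y_i)$ is $\rho_{\hat m,\hat l}$, and $\langle X,Y\rangle=nC(\hat m,\hat l)$. Given any other coupling, list the points of $\hat m$ and $\hat l$ in increasing order and apply the same independent uniform permutation to both lists. The result is a coupling of $\mu_n$ and $\nu_n$ for which again $\langle X,Y\rangle=nC(\hat m,\hat l)$. So the second claim follows from the optimality of $\pi_n$.

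(ii) The conditional expectation of $W_2^2(\hat m,m)$ given $m$ tends to zero and is at most $4\|m\|_2^2$. Thus $\E W_2^2(\hat m,m)\to0$, and likewise for $l$. By the Cauchy--Schwarz inequality, $\E|C(\hat m,\hat l)-C(m,l)|\to0$. Therefore
$$
C_*\le C_*+\Delta_n=\int C\,d\delta_n+o(1)\le C_*+o(1).
$$
The function $C$ is continuous on $\mathcal P_2\times\mathcal P_2$ and $|C|\le\|m\|_2^2+\|l\|_2^2$. The marginals of $\delta_n$ are fixed, so $\int C\,d\delta=C_*$. Finally, comparing sampling with and without replacement, we see that the law of $(X_i,Y_i)_{i\le k}$ differs from $\E\rho_{\hat m,\hat l}^{\otimes k}$ by at most $k^2/n$ in total variation. The law of $(\hat m,\hat l)$ tends to $\delta$ and $\rho_{m,l}$ is continuous in $(m,l)$. Hence $\pi_n\to\pi^\delta$.
\end{proof}

{\bf Assumption M.} There are finite $p,r>2$ with $1/p+1/r<1/2$ such that
$$
\int\|m\|_p^2\,d\sigma_\mu+\int\|l\|_r^2\,d\sigma_\nu<\infty .
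$$

By Jensen's inequality, (\ref{pr}) implies {\bf M}. Under {\bf M} we fix $\theta_1>1/p$ and $\theta_2>1/r$ with $\theta=\theta_1+\theta_2<1/2$, and put
$$
w(u)=\min(u,1-u)^\theta,\qquad \|b\|=\sup_{0<u<1}|b(u)|/w(u).
$$
Let $\mathcal B$ be the Polish space of functions $b=wf$, where $f\in D[0,1]$ and $f(0)=f(1)=0$, with the Skorokhod topology for $f$. Let $Q$ be the law of the Brownian bridge $B$. The weighted Donsker theorem (see \cite[Section 3.7]{SW}) says that for $\theta<1/2$ the process $B/w$ is almost surely continuous on $[0,1]$ and $Q_n\to Q$ weakly on $\mathcal B$. We also have
\begin{equation}\label{doob}
\sup_n\E\|\beta_n\|^2<\infty .
\end{equation}
Indeed, $\beta_n(u)/(1-u)$ is a martingale in $u$, so Doob's inequality gives $\E\sup_{u\le v}\beta_n(u)^2\le8v$ for $v\le1/2$. The interval $[2^{-k-1},2^{-k}]$ therefore contributes $O(2^{-k(1-2\theta)})$ to (\ref{doob}), and the right half of $(0,1)$ is treated by symmetry.

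\begin{proposition}\label{rate}
Suppose that {\bf M} holds, and let
$$
R_n=\sqrt n\,\bigl(C(\hat m,\hat l)-C(m,l)\bigr).
$$
For every sequence of couplings of $\sigma_\mu\otimes Q_n$ and $\sigma_\nu\otimes Q_n$ the variables $R_n$ are uniformly integrable. Moreover,
\begin{equation}\label{upper}
0\le\sqrt n\,\Delta_n\le\int R_n\,d\Lambda_n=O(1).
\end{equation}
\end{proposition}

\begin{proof}
Write $F=F_m$, $G=F_l$ and $H=1_{[0,\infty)}$. From $q_m(u)=\int(H(s)-1_{\{u\le F(s)\}})\,ds$ and Fubini's theorem we get a form of Hoeffding's identity:
\begin{equation}\label{hoeff}
C(m,l)=\iint k_{s,t}(F(s),G(t))\,ds\,dt,
\end{equation}
where $k_{s,t}(u,v)=H(s)H(t)-H(s)v-H(t)u+\min(u,v)$.

Put $e(u)=u+n^{-1/2}\beta_n(u)$, $\tilde e(u)=u+n^{-1/2}\beta'_n(u)$ and $\eta=n^{-1/2}(\|\beta_n\|+\|\beta_n'\|)$. The functions $e,\tilde e$ are nondecreasing and differ from the identity by at most $\eta w$. We claim that for $u,v\in[0,1]$
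\begin{equation}\label{kernel}
|k_{s,t}(e(u),\tilde e(v))-k_{s,t}(u,v)|\le2\eta\min\bigl(|H(s)-u|,|H(t)-v|\bigr)^\theta .
\end{equation}

Let $s,t<0$, so that $k_{s,t}(u,v)=\min(u,v)$. If, say, $u\le v$, then
$$
\min(e(u),\tilde e(u))\le\min(e(u),\tilde e(v))\le e(u),
$$
and the left-hand side of (\ref{kernel}) is at most $\eta w(u)\le\eta u^\theta$. The case $s,t\ge0$, where $k_{s,t}(u,v)=\min(1-u,1-v)$, follows by reflection.

Let $s\ge0>t$, so that $k_{s,t}(u,v)=-(v-u)_+$. If $u<v$, the left-hand side of (\ref{kernel}) is at most $\eta(w(u)+w(v))$, and both $w(u)$ and $w(v)$ are at most $\min(1-u,v)^\theta$. If $v\le u$, it equals
$$
(\tilde e(v)-e(u))_+\le\min_{z\in\{u,v\}}(\tilde e(z)-e(z))_+\le2\eta\min(w(u),w(v))\le2\eta\min(1-u,v)^\theta .
$$
The remaining case is symmetric, and (\ref{kernel}) is proved.

By Markov's inequality,
\begin{equation}\label{dom}
\min\bigl(|H(s)-F(s)|,|H(t)-G(t)|\bigr)^\theta\le
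\Bigl(1\wedge\frac{\|m\|_p}{|s|}\Bigr)^{p\theta_1}\Bigl(1\wedge\frac{\|l\|_r}{|t|}\Bigr)^{r\theta_2}.
\end{equation}
Since $p\theta_1>1$ and $r\theta_2>1$, integration gives
$$
|R_n|\le c\,(\|\beta_n\|+\|\beta_n'\|)\,\|m\|_p\|l\|_r .
$$
By (\ref{doob}) and the independence of $\beta_n$ and $m$, the variables $\|\beta_n\|\,\|m\|_p$ are bounded in $L^2$. The variable $\|l\|_r$ is square integrable and its law does not depend on $n$. So the product is uniformly integrable, and the same argument applies to the term with $\beta_n'$. Finally, by Lemma \ref{lift},
$$
\sqrt n\,\Delta_n=\sqrt n\Bigl(\int C\,d\delta_n-C_*\Bigr)+\int R_n\,d\Lambda_n ,
$$
and the first term is nonpositive.
\end{proof}

\section{Convergence of the finite-dimensional mappings}

By Kantorovich duality (\cite[Theorems 2.9 and 2.12]{Villani}) there are conjugate convex functions $\Phi_n\in L^1(\mu_n)$ and $\Psi_n\in L^1(\nu_n)$ such that the nonnegative function
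$$
D_n(x,y)=\Phi_n(x)+\Psi_n(y)-\langle x,y\rangle,\qquad x,y\in\R^n,
$$
vanishes $\pi_n$-a.e. Integrating it against $\pi_n$ and against a solution $\pi$ of Problem \ref{kant}, we obtain, as in \cite{KZ},
\begin{equation}\label{gap}
\int D_n\,d\pi=n\Delta_n .
\end{equation}
It will be essential that (\ref{gap}) holds for every solution $\pi$, and not only for the limit points of $\pi_n$.

We begin with the Lipschitz condition. The convexity argument in the next proof is that of \cite{KZ} (see also \cite{Gigli}), and the gain comes from Proposition \ref{rate}.

\begin{theorem}\label{lip}
Suppose that for all $n$ in an infinite set $I$ the plan $\pi_n$ is induced by $T_n=\nabla\Phi_n$, where $\Phi_n$ is convex on $\R^n$ and $\nabla\Phi_n$ is $K_n$-Lipschitz. Suppose that $K_n\Delta_n\to0$ along $I$. This is the case if $K_n$ is bounded, and also if {\bf M} holds and
$$
K_n=o(\sqrt n).
$$
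Then Problem \ref{kant} has a unique solution, this solution is induced by a mapping $T$, and
$$
\int\bigl(T_{n,i}(x)-T(x)_i\bigr)^2d\mu\le2K_n\Delta_n,\qquad n\in I,\ i\le n .
$$
\end{theorem}

\begin{proof}
The two sufficient conditions follow from Lemma \ref{lift} and Proposition \ref{rate}. The function $\Phi_n$ has at most quadratic growth, so it can be used in (\ref{gap}) together with its conjugate $\Psi_n$. For all $x,y,z\in\R^n$,
$$
\Psi_n(y)\ge\langle x+z,y\rangle-\Phi_n(x+z)\ge\langle x,y\rangle-\Phi_n(x)+\langle z,y-T_n(x)\rangle-\tfrac12K_n|z|^2 .
$$
Optimizing in $z$ gives $|y-T_n(x)|^2\le2K_nD_n(x,y)$. Since $T_n$ commutes with permutations $\mu_n$-a.e., (\ref{gap}) yields
$$
\int(y_i-T_{n,i}(x))^2\,d\pi\le2K_n\Delta_n
$$
for every solution $\pi$. Hence $T_{n,i}$ converges in $L^2(\mu)$ along $I$, and every solution is concentrated on the graph of the limit mapping.
\end{proof}

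\begin{remark}
The order $o(\sqrt n)$ cannot be improved. Let $A,Z_1,Z_2,\dots$ be independent standard Gaussian variables and let $a>0$. Let $\mu$ be the law of $(Z_i)$ and $\nu$ the law of $(Z_i+aA)$. Then $T_n$ is the square root of the covariance matrix of $\nu_n$, and $K_n=\sqrt{1+a^2n}$. However small $a$ is, Problem \ref{monge} has no solution, because $\sigma_\mu$ is a point mass and $\sigma_\nu$ is not.
\end{remark}

{\bf Assumption N.} $\mu(x_1=x_2)=0$. Equivalently, almost all components of $\mu$ have no atoms.

This holds, in particular, if $\mu_2$ has a density.

\begin{theorem}\label{main}
Under assumptions {\bf M} and {\bf N} the following conditions are equivalent.
\begin{itemize}
\item[(a)] Problem \ref{kant} has a unique solution, and it is induced by a mapping.
\item[(b)] The sequence $\pi_n$ converges to a plan induced by a mapping.
\item[(c)] Some subsequence of $\pi_n$ converges to a plan induced by a mapping.
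\end{itemize}
If the plans $\pi_n$ are induced by mappings $T_n$, these conditions are also equivalent to each of the following.
\begin{itemize}
\item[(d)] The sequence $T_n$ converges coordinatewise in $L^2(\mu)$ to a solution of Problem \ref{monge}.
\item[(e)] Some subsequence of $T_{n,1}$ converges in measure.
\end{itemize}
\end{theorem}

The substance of the theorem is the implication from (c) to (a). Its proof moves every point of the sample by about $tn^{-1/2}$. The law of the moved sample is contiguous to the original law in the sense of Le Cam, so $\pi_n$ treats the two samples alike. If a second solution existed, convexity would then force the integral (\ref{gap}) to be of order at least $t\sqrt n$, for every $t$.

\begin{proof}
We use a standard fact. Let $(\xi_n,\eta_n)$ converge in law to $(\xi,f(\xi))$ in a product of Polish spaces, where $f$ is Borel and all $\xi_n$ have the law of $\xi$. Then the distance between $\eta_n$ and $f(\xi_n)$ tends to zero in probability. This follows from the portmanteau theorem after restricting, by Lusin's theorem, to a compact set on which $f$ is continuous.

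Lemma \ref{lift} shows that (a) implies (b). By the fact just stated, (b) gives convergence of $T_{n,i}$ in measure. All these functions have the same square integrable law, so they converge in $L^2(\mu)$, and (d) follows from Lemma \ref{lift}. Clearly (b) implies (c) and (d) implies (e). If (e) holds, then by symmetry every $T_{n,i}$ converges in measure along the same subsequence, which gives (c).

Now assume (c). Passing to a further subsequence, along which all limits below are taken, we have $\delta_n\to\delta_*$, where $\delta_*$ is optimal and is induced by a mapping $S$. Hence in the lifting of $\pi_n$
\begin{equation}\label{toS}
W_2(\hat l,S(m))\to0\quad\text{in probability}.
\end{equation}
Suppose that there is an optimal $\delta\ne\delta_*$, so that $\delta(l\ne S(m))>0$. We shall reach a contradiction, and this will prove (a).

\emph{Step 1. Separation of the components.} For any two different measures $l,l'$ there are rational numbers $a<a'$ and $0<\alpha<\alpha'<1$ such that $F_l(a')<\alpha$ and $F_{l'}(a-)>\alpha'$, or such that the same holds with $l$ and $l'$ interchanged. The reflection $(x,y)\mapsto(-x,-y)$ turns the second alternative into the first and preserves our assumptions. So we may fix $a<a'$ and $0<\alpha<\alpha'<1$ for which the set
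$$
A=\bigl\{(m,l)\colon F_l(a')<\alpha,\ F_{S(m)}(a-)>\alpha'\bigr\}
$$
has $\delta(A)>0$.

\emph{Step 2. A typical event for $\pi_n$.} Call a triple $(m,u,y)\in\mathcal P_2\times(0,1)^n\times\R^n$ good if
\begin{itemize}
\item[1)] $D_n\bigl((q_m(u_i))_{i\le n},y\bigr)=0$;
\item[2)] in the case $F_{S(m)}(a-)>\alpha'$, one has $y_i<a$ for every $i$ with $u_i\le\alpha'$.
\end{itemize}
In the lifting of $\pi_n$ the triple $(m,U,Y)$ is good with probability tending to one. Indeed, 1) holds almost surely. The function $l\mapsto F_l(a-)$ is lower semicontinuous. So, by (\ref{toS}) and the law of large numbers, outside an event of vanishing probability the inequality $F_{S(m)}(a-)>\alpha'$ implies
$$
\#\{i\colon Y_i<a\}>\#\{i\colon U_i\le\alpha'\}.
$$
By {\bf N} the function $q_m$ is strictly increasing, so by Lemma \ref{lift} $U_i<U_j$ implies $Y_i\le Y_j$. Together these facts give 2).

\emph{Step 3. A contiguous perturbation.} Fix $t>0$ and a nonzero smooth function $h\ge0$ with compact support in $(\alpha,\alpha')$. For large $n$,
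$$
\tau_n(u)=u+tn^{-1/2}h(u)
$$
is a diffeomorphism of $(0,1)$ which maps $(\alpha,\alpha')$ onto itself and fixes all other points. On a new probability space let $(m,l)$ have law $\delta$, let $U_1,U_2,\dots$ be independent uniform variables independent of $(m,l)$, and put, for $i\le n$,
$$
X_i=q_m(U_i),\qquad Z_i=q_l(U_i),\qquad U_i'=\tau_n(U_i),\qquad X_i'=q_m(U_i').
$$
The law of $(X,Z)$ is a projection of $\pi^\delta$, so $\E D_n(X,Z)=n\Delta_n$ by (\ref{gap}).

Take the conditional law of $Y$ given $(m,U)$ in the lifting of $\pi_n$, evaluate it at $(m,U')$, and draw $Y'$ from it. The law of $(m,U',Y')$ has a density with respect to the law of the lifted triple $(m,U,Y)$, namely the Lebesgue density of $U'$. Since $\int h'\,du=0$, the integral of the square of this density is
$$
\Bigl(\int_0^1\frac{du}{\tau_n'(u)}\Bigr)^n\le\Bigl(1+\frac{2t^2}n\int_0^1(h')^2du\Bigr)^n=O(1)
$$
for large $n$. By Step 2 and the Cauchy--Schwarz inequality, $(m,U',Y')$ is good with probability tending to one.

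\emph{Step 4. The lower bound.} If this triple is good, then $Y'$ is a subgradient of $\Phi_n$ at $X'$. Adding the inequalities
$$
\Phi_n(X)\ge\Phi_n(X')+\langle Y',X-X'\rangle,\qquad\Psi_n(Z)\ge\langle X',Z\rangle-\Phi_n(X'),
$$
we get $D_n(X,Z)\ge\langle X'-X,Z-Y'\rangle$. The difference $X_i'-X_i$ is nonnegative, and it vanishes unless $U_i,U_i'\in(\alpha,\alpha')$. If also $(m,l)\in A$, then $Z_i\ge a'$ and $Y_i'<a$ for all such $i$. Therefore
\begin{equation}\label{lower}
n^{-1/2}D_n(X,Z)\ge(a'-a)\,1_A(m,l)\,1_{\{(m,U',Y')\text{ is good}\}}\;n^{-1/2}\sum_{i=1}^n(X_i'-X_i).
\end{equation}
Given $(m,l)$, the differences $X_i'-X_i$ are i.i.d., take values in $[0,q_m(\alpha')-q_m(\alpha)]$, and have the mean
$$
\int_0^1\bigl(q_m(\tau_n(u))-q_m(u)\bigr)du=\int\bigl(v-\tau_n^{-1}(v)\bigr)dq_m(v)=\frac t{\sqrt n}\int h\circ\tau_n^{-1}\,dq_m .
$$
In particular, their conditional variance is $O(n^{-1/2})$. Hence $n^{-1/2}\sum_i(X_i'-X_i)\to t\int h\,dq_m$ in probability. Fatou's lemma applied to (\ref{lower}) gives
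$$
\liminf\sqrt n\,\Delta_n\ge t\,(a'-a)\int_A\Bigl(\int h\,dq_m\Bigr)d\delta .
$$
The last integral is positive, because $dq_m$ has full support. Since $t$ is arbitrary, this contradicts Proposition \ref{rate}.
\end{proof}

\section{The limit plan and log-concavity}

We now describe the behaviour of $\pi_n$ without assuming that Problem \ref{kant} has a unique solution.

{\bf Assumption C.} For at least one of the measures $\mu,\nu$, almost all components have connected support.

For $m\in\mathcal P_p$, $l\in\mathcal P_r$ and $b\in\mathcal B$ put
\begin{equation}\label{defL}
L(m,l,b)=-\int_0^1b\,q_l\,dq_m=\iint b(F_m(s))\bigl(1_{\{F_m(s)\le F_l(t)\}}-H(t)\bigr)\,ds\,dt .
\end{equation}
Wherever the last integrand is nonzero, $\min(F_m(s),1-F_m(s))$ is at most $|H(t)-F_l(t)|$, and it is always at most $|H(s)-F_m(s)|$. So by (\ref{dom}) the integrals converge absolutely and $|L(m,l,b)|\le c\|b\|\,\|m\|_p\|l\|_r$. As in Proposition \ref{rate}, under {\bf M} this makes the following functional finite.

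\begin{problem}\label{sec}{\bf Secondary problem.}
Call a law $\Lambda$ of $(m,B,l,B')$ admissible if $(m,B)$ has law $\sigma_\mu\otimes Q$, $(l,B')$ has law $\sigma_\nu\otimes Q$, and the law of $(m,l)$ is optimal. Find
$$
\Gamma=\sup_{\Lambda\text{ admissible}}\int\mathcal L\,d\Lambda,\qquad\mathcal L=L(m,l,B)+L(l,m,B').
$$
\end{problem}

Selection of a plan by a secondary problem is a classical device in $L^1$ transportation (see \cite{AP}). For fixed $m$ and $l$, linear functionals of Brownian bridges like (\ref{defL}) appear in central limit theorems for the empirical transportation cost (see \cite{dBGL}). Here the bridge attached to one marginal is allowed to influence the choice of the component of the other.

\begin{theorem}\label{select}
Under assumptions {\bf M} and {\bf C} the supremum in Problem \ref{sec} is attained, and
$$
W_2^2(\mu_n,\nu_n)=n\mathcal K-2\Gamma\sqrt n+o(\sqrt n).
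$$
If {\bf N} holds as well, then the law $\delta_*$ of $(m,l)$ is the same for all maximizers, and the whole sequence $\pi_n$ converges to $\pi^{\delta_*}$.
\end{theorem}

\begin{proof}
\emph{Step 1. Linearization.} Let $\tilde\Lambda_n$ be couplings of $\sigma_\mu\otimes Q_n$ and $\sigma_\nu\otimes Q_n$ which converge to $\Lambda$ on $\mathcal P_p\times\mathcal B\times\mathcal P_r\times\mathcal B$, possibly along a subsequence. We claim that
\begin{equation}\label{lin}
\int R_n\,d\tilde\Lambda_n\to\int\mathcal L\,d\Lambda .
\end{equation}
By Skorokhod's theorem we may suppose that $(m_n,\beta_n,l_n,\beta_n')\to(m,B,l,B')$ almost surely. By uniform integrability it suffices to show that $R_n\to\mathcal L$ almost surely.

Fix an outcome and write $F=F_m$, $G=F_l$. The norms $\|m_n\|_p$, $\|l_n\|_r$, $\|\beta_n\|$, $\|\beta_n'\|$ are bounded, and $\beta_n\to B$, $\beta_n'\to B'$ uniformly. For almost all $(s,t)$ we have $F_{m_n}(s)\to F(s)$ and $F_{l_n}(t)\to G(t)$. By {\bf C}, one of the functions $F,G$ takes each value in $(0,1)$ at most once, so the set $\{(s,t)\colon F(s)=G(t)\in(0,1)\}$ is negligible.

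Use (\ref{hoeff}) to write $R_n$ as an integral in $(s,t)$. If $F(s)\ne G(t)$, then $k_{s,t}$ is affine near $(F(s),G(t))$, and the integrand tends to
$$
B(F(s))\bigl(1_{\{F(s)\le G(t)\}}-H(t)\bigr)+B'(G(t))\bigl(1_{\{G(t)\le F(s)\}}-H(s)\bigr).
$$
The same is true if $F(s)=G(t)\in\{0,1\}$, because $k_{s,t}$ is Lipschitz and the bridges vanish at $0$ and $1$. The bounds (\ref{kernel}) and (\ref{dom}) give an integrable majorant, and (\ref{lin}) follows.

\emph{Step 2. The cost.} Let $\Lambda$ be admissible. Realize the convergence $Q_n\to Q$ almost surely, and take the conditional law of the sequence $(\beta_n)$ given its limit. Given $(m,B,l,B')$ with law $\Lambda$, use this kernel to draw sequences $\beta_n\to B$ and $\beta_n'\to B'$. Then $\beta_n$ is independent of $m$, $\beta_n'$ is independent of $l$, and $\E\,C(m,l)=C_*$. By Lemma \ref{lift} and (\ref{lin}),
$$
\sqrt n\,\Delta_n\ge\E R_n\to\int\mathcal L\,d\Lambda .
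$$
Thus $\liminf\sqrt n\,\Delta_n\ge\Gamma$.

On the other hand, the sequence $\Lambda_n$ is tight, since its marginals converge. By Lemma \ref{lift} every limit point $\Lambda$ is admissible. By (\ref{upper}) and (\ref{lin}), along the corresponding subsequence $\limsup\sqrt n\,\Delta_n\le\int\mathcal L\,d\Lambda\le\Gamma$. Hence $\sqrt n\,\Delta_n\to\Gamma$, and every limit point of $\Lambda_n$ is a maximizer.

\emph{Step 3. Uniqueness.} Assume {\bf N} and let $\Lambda$ be a maximizer. We show that under $\Lambda$ the component $l$ is a function of $(m,B)$.

Let $h$ be smooth with compact support in $(0,1)$ and $\int(h')^2du=1$. The variable $\xi=-\int h''B\,du$ is standard Gaussian and $\E\,\xi B(u)=h(u)$. So $\xi$ is independent of $(m,B^\perp)$, where $B^\perp=B-\xi h$. With $\zeta=L(m,l,h)$ we have
$$
\mathcal L=\xi\zeta+L(m,l,B^\perp)+L(l,m,B').
$$
Given $(m,B^\perp)$, the variable $\zeta$ is square integrable. Extend the probability space by a variable $\tilde\xi$ which, given $(m,B^\perp)$, is standard Gaussian and is coupled monotonically with $\zeta$. Replacing $B$ by $B^\perp+\tilde\xi h$ gives another admissible law, so $\E\,\xi\zeta\ge\E\,\tilde\xi\zeta$. The monotone coupling is the only one which maximizes the expected product. Hence the conditional coupling of $\xi$ and $\zeta$ is itself monotone almost surely. Since $\xi$ has no atoms, $\zeta$ is a function of $(m,B^\perp,\xi)$, that is, of $(m,B)$.

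Applying this to countably many $h$, we see that $(m,B)$ determines the signed Radon measure $q_l\,dq_m$ on $(0,1)$. As $dq_m$ has full support, two quantile functions which agree $dq_m$-a.e. agree on a dense set, and so coincide by left continuity. Thus $(m,B)$ determines $l$.

The average of two maximizers is a maximizer. So the two corresponding functions of $(m,B)$ agree $\sigma_\mu\otimes Q$-a.e., and $\delta_*$ is unique. By Step 2 we have $\delta_n\to\delta_*$, and Lemma \ref{lift} gives $\pi_n\to\pi^{\delta_*}$.
\end{proof}

\begin{corollary}
Suppose that {\bf M} and {\bf C} hold and that the components of both marginals have no atoms. Then $\Gamma=0$ if Problem \ref{kant} has a unique solution and under this solution each of $x,y$ is a function of the other. In all other cases $\Gamma>0$.
\end{corollary}

\begin{proof}
If each of $m,l$ is a function of the other, then $B$ and $B'$ are each independent of $(m,l)$, and both terms of $\mathcal L$ have mean zero. This gives the first claim. In general, any optimal $\delta$ together with two bridges independent of $(m,l)$ gives an admissible law with value zero. So $\Gamma\ge0$. If $\Gamma=0$, this law is a maximizer. Then $\delta=\delta_*$, and by Step 3 the component $l$ is a function of $(m,B)$, hence of $m$ alone. By symmetry $m$ is a function of $l$.
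\end{proof}

A similar dichotomy was found by Ding and Niles-Weed \cite{DN} for the cost between two finitely supported measures on $\R^d$ smoothed by a small Gaussian noise.

Log-concavity makes our assumptions easy to check. In \cite{KZ} it enters through Caffarelli's contraction theorem, which requires uniform bounds on the Hessians of the potentials. No such bounds are needed here.

\begin{corollary}
{\rm (i)} Suppose that almost all components of $\mu$ have log-concave densities and almost all components of $\nu$ are log-concave. Then all conclusions of Theorems \ref{main} and \ref{select} hold under {\rm (\ref{second})} alone.

{\rm (ii)} Suppose that $\mu$ is log-concave and is not concentrated on constant sequences. Then Theorem \ref{main} holds for every exchangeable $\nu$ with a finite moment of some order greater than two.
\end{corollary}

\begin{proof}
By Borell's results \cite{Borell}, a log-concave measure $m$ on $\R$ has connected support, is either a point mass or absolutely continuous, and satisfies $\|m\|_p\le c_p\|m\|_2<\infty$ for all $p$. In case (i) this gives {\bf N}, {\bf C}, and {\bf M} with $p=r=5$. In case (ii) we apply it to the laws of $x_1$ and $x_1-x_2$, and obtain (\ref{pr}) and {\bf N}.
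\end{proof}

\begin{example}
Problem \ref{monge} may be solvable while the approximations select a plan which is not induced by a mapping. Let $\mu$ be the law of $(Z_i+A)$, with independent variables $A,Z_i$ of standard Gaussian law $\gamma$. Let $\nu=\frac12(l_1^\infty+l_2^\infty)$, where $l_1\ne l_2$ are log-concave with mean zero and variance one. Since $q_m=q_\gamma+A$, we have $C(m,l)=C(\gamma,l)$, and every $\delta$ is optimal. Choosing $l$ according to the sign of $A$ gives a solution of Problem \ref{monge}. By Theorem \ref{main}, no subsequence of $T_n$ converges in measure.

In fact $\delta_*=\sigma_\mu\otimes\sigma_\nu$. To see this, write
$$
\mathcal L=L(\gamma,l,B)+A\chi+L(l,\gamma,B'),\qquad\chi=-\int B'\,dq_l .
$$
The last term of $\mathcal L$ has mean zero. Given $l$, the variable $\chi$ is centered Gaussian with the variance of $l$, which is one, so $\E A\chi\le1$. Starting from any maximizer, keep the joint law of $(l,B)$, take $B'$ independent of $(l,B)$, and set $A=\chi$. Then $A$ is independent of $(l,B)$. The new law is therefore admissible, it is again a maximizer, and it makes $m$ and $l$ independent.
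\end{example}

It remains to show that the exponents in {\bf M} are sharp, apart from the borderline case. The next result covers $p=r<4$ in particular.

\begin{proposition}
Let $2\le p,r<\infty$ and $1/p+1/r>1/2$. There exist exchangeable $\mu,\nu$ with $\int|x_1|^pd\mu+\int|y_1|^rd\nu<\infty$ and with finitely many components, all having bounded densities and connected supports, such that two subsequences of $T_n$ converge in measure to two different solutions of Problem \ref{monge}.
\end{proposition}

\begin{proof}
Let $\sigma_\mu$ be uniform on $\{m_1,\dots,m_4\}$ and $\sigma_\nu$ uniform on $\{l_1,l_2\}$, where
$$
q_{m_i}(u)=u-\tfrac16+s_i+f_i(u),\qquad q_{l_1}(u)=u+f(u),\qquad q_{l_2}(u)=q_{l_1}(u)-(\tfrac12-u)_+ .
$$
Here $(s_1,s_2,s_3,s_4)=(1,0,0,-1)$. The functions $f_i\in L^p(0,1)$ and $f\in L^r(0,1)$ are continuous and nondecreasing, they vanish on $(0,\frac12]$, and $f_2\ne f_3$. We call such a family of functions a configuration. All components have connected supports and densities bounded by one.

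A computation gives $C(m_i,l_1)-C(m_i,l_2)=s_i/8$. So, for every configuration, the optimal couplings are those which send $m_1$ to $l_1$ and $m_4$ to $l_2$. They form a segment whose endpoints $\delta^2,\delta^3$ are induced by mappings: $\delta^j$ sends $m_j$ and $m_4$ to $l_2$, and the other two components to $l_1$.

\emph{Step 1.} Fix $j\in\{2,3\}$ and a configuration of Lipschitz functions. We show that a perturbation which is arbitrarily small in $L^p$ and $L^r$ brings $\delta_*$ arbitrarily close to $\delta^j$. Choose $0<a<1/p$ and $0<a'<1/r$ with $a+a'>1/2$. For small $\eta>0$ put
$$
\varphi(u)=\eta^{-a}\min\Bigl(1,\frac{(u-1+2\eta)_+}\eta\Bigr),\qquad\psi(u)=\eta^{-a'}\,\frac{(u-1+\eta)_+}\eta .
$$
Add $\varphi$ to $f_1$ and $f_j$, and add $\psi$ to $f$. As $\eta\to0$, we have $\varphi\to0$ in $L^p$ and $\psi\to0$ in $L^r$. The new configuration is again Lipschitz, so Theorem \ref{select} applies to it. Let $\varepsilon$ be the indicator of the event $m\in\{m_1,m_j\}$. In terms of the old quantile functions,
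$$
\mathcal L=-\int B\,(q_l+\psi)\,d(q_m+\varepsilon\varphi)-\int B'\,(q_m+\varepsilon\varphi)\,d(q_l+\psi).
$$
We have $\psi\,d\varphi=0$ and
$$
-\int B'\varphi\,d\psi=-\eta^{-1-a-a'}\int_{1-\eta}^1B'\,du=\kappa\chi ,
$$
where $\chi$ is standard Gaussian and $\kappa$ is of order $\eta^{1/2-a-a'}$, so that $\kappa\to\infty$. All other terms are bounded by a constant times
$$
\int(|B|+|B'|)\,\bigl((1+\varphi+\psi)\,du+d\varphi+d\psi\bigr).
$$
Since $\E|B(u)|\le\sqrt{1-u}$ and $a,a'<1/2$, the expectation of this is $O(1)$. Thus $\E\mathcal L=\kappa\,\E\,\varepsilon\chi+O(1)$, uniformly over admissible laws.

The four atoms of $\delta^j$ correspond to the four values of $(\varepsilon,l)$. So we obtain an admissible law by taking $l,B,B'$ independent, setting $\varepsilon=1_{\{\chi>0\}}$, and reading off $m$ from $(\varepsilon,l)$. Comparison with this law shows that a maximizer satisfies
$$
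\E\,|\chi|\,\bigl|\varepsilon-1_{\{\chi>0\}}\bigr|=\E\chi_+-\E\,\varepsilon\chi=O(1/\kappa).
$$
Hence $\varepsilon=1_{\{\chi>0\}}$ with probability tending to one. As $\chi$ is independent of $l$, the mass $\delta_*(m_j,l_2)=\mathbb P(\varepsilon=1,\ l=l_2)$ tends to $1/4$. This means that $\delta_*\to\delta^j$.

\emph{Step 2.} Regard $\pi_n$ as a measure on $\R^\infty\times\R^\infty$ by appending zeros, and fix a metric for weak convergence. Start with $f_3(u)=(u-\frac12)_+$ and all other functions equal to zero. Apply Step 1 repeatedly, with $j=j_k$ alternating between $2$ and $3$ and with $\eta=\eta_k<1/8$ tending to zero. By Theorem \ref{select} we can arrange that, for the $k$-th configuration and some $n_k>n_{k-1}$, the distance between $\pi_{n_k}$ and $\pi^{\delta^{j_k}}$ is less than $1/k$.

Both of these plans depend continuously on the configuration in $L^2$. For $\pi_{n_k}$ this follows from the stability of optimal plans and the uniqueness in Brenier's theorem. So we can take the later perturbations summable in $L^p$ and $L^r$, and so small that the distance remains less than $2/k$ for the limit functions. These functions form a configuration: the sums are locally finite on $(0,1)$, and nothing has been changed on $(0,\frac34]$.

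For this configuration $\pi_{n_k}$ converges to $\pi^{\delta^2}$ along one parity of $k$ and to $\pi^{\delta^3}$ along the other. These are different solutions induced by mappings. As in the proof of Theorem \ref{main}, the corresponding subsequences of $T_n$ converge to these mappings in measure.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} L.~Ambrosio, A.~Pratelli, Existence and stability results in the $L^1$ theory of optimal transportation, in: Optimal Transportation and Applications, Lecture Notes in Math. 1813, Springer, 2003.

\bibitem{dBGL} E.~del Barrio, P.~Gordaliza, J.-M.~Loubes, A central limit theorem for $L_p$ transportation cost on the real line with application to fairness assessment in machine learning, Inf. Inference 8 (2019).

\bibitem{BPS} M.~Beiglb\"ock, G.~Pammer, S.~Schrott, A Brenier theorem on $(P_2(\dots P_2(H)\dots),W_2)$ and applications to adapted transport, arXiv:2509.03506.

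\bibitem{Borell} C.~Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974), 239--252.

\bibitem{CDP} J.~A.~Carrillo, M.~G.~Delgadino, G.~A.~Pavliotis, A proof of the mean-field limit for $\lambda$-convex potentials by $\Gamma$-convergence, arXiv:1906.04601.

\bibitem{CM} J.~A.~Cuesta, C.~Matr\'an, Notes on the Wasserstein metric in Hilbert spaces, Ann. Probab. 17 (1989), 1264--1276.

\bibitem{DN} Y.~Ding, J.~Niles-Weed, Asymptotics of smoothed Wasserstein distances in the small noise regime, arXiv:2206.06452.

\bibitem{EP} P.~Emami, B.~Pass, Optimal transport with optimal transport cost: the Monge--Kantorovich problem on Wasserstein spaces, arXiv:2406.08585.

\bibitem{Gigli} N.~Gigli, On H\"older continuity-in-time of the optimal transport map towards measures along a curve, Proc. Edinb. Math. Soc. 54 (2011), 401--409.

\bibitem{HM} M.~Hauray, S.~Mischler, On Kac's chaos and related problems, arXiv:1205.4518.

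\bibitem{KZ} A.~V.~Kolesnikov, D.~A.~Zaev, Exchangeable optimal transportation and log-concavity, arXiv:1511.09025.

\bibitem{KZ2} A.~V.~Kolesnikov, D.~A.~Zaev, Optimal transportation of processes with infinite Kantorovich distance: independence and symmetry, Kyoto J. Math. 57 (2017), no.~2.

\bibitem{Pinzi} A.~Pinzi, Optimal transport between laws of random probability measures and the strict Monge problem, arXiv:2605.01816.

\bibitem{PS} A.~Pinzi, G.~Savar\'e, Totally convex functions, $L^2$-optimal transport for laws of random measures, and solution to the Monge problem, arXiv:2509.01768.

\bibitem{SW} G.~R.~Shorack, J.~A.~Wellner, Empirical Processes with Applications to Statistics, Wiley, 1986.

\bibitem{Villani} C.~Villani, Topics in Optimal Transportation, Amer. Math. Soc., 2003.

\bibitem{Zaev} D.~A.~Zaev, On ergodic decompositions related to the Kantorovich problem, J. Math. Sci. 216 (2016).

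\end{thebibliography}

\end{document}
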